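# THE PRICE OF SEQUENTIAL SEARCH: REACHABLE LAWS UNDER ROLLOUT AND TOKEN BUDGETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A test-time search can resume generation from any prefix it has already produced. We study what it costs such a search to return a response with exactly a prescribed law $Q$. Responses are fixed-length strings over a finite alphabet, every token must be drawn from a base generator $P$, and both laws are known. We give exact formulas for the least expected numbers of rollouts and of tokens. Hard caps can be arbitrarily larger than these expectations. For every generator and every law with $Q\ge\delta P$, explicit backward recursions determine the least cap on rollouts, and the least cap on tokens, within a factor $O(\log(2/\delta))$. This factor does not depend on the generator, alphabet, or response length. When nonzero token probabilities are at least $1/\kappa$, the two rollout costs reduce, within a further factor $O(\kappa)$, to expressions in KL and Rényi divergences. The results extend the accuracy–audit frontier from independent candidate pools to adaptive tree search. In the worst case over generators, evaluating an $N$-rollout search to a small fixed error takes $e^{(1+o(1))N}$ base labels.

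## 1 INTRODUCTION

Beam search, Monte Carlo tree search, particle filtering, and backtracking decide where to generate next by inspecting earlier output. They can concentrate on responses that an independent pool of the same size would almost never contain. Their accuracy, and the difficulty of measuring it from labeled base responses, both depend only on the law of the returned response.

For independent pools, the possible laws are known. Anonymous (2027) shows that $Q$ can be obtained by returning one of $N$ draws from $P$ exactly when

$$Q(B)\le 1-(1-P(B))^N\quad\text{for every event }B. \tag{1}$$

That paper builds an accuracy–audit frontier on (1) and leaves the corresponding description for sequential search open.

The obstacle is that a search has no fixed pool. Effort spent extending one prefix is unavailable to another, and the best allocation depends on earlier draws and on the remaining budget. The answer also depends on how the generator reveals a response token by token.

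Our question is: *given a generator and a target law, how large a budget does the best search need?* Under an expected budget, the answer is an exact formula in the likelihood ratios of prefixes (Theorem 3.1).

Our main result concerns hard caps, which is the setting of (1). Truncating a search with small expected cost does not solve this problem, because truncation can remove almost all of the probability of a rare response. We define a backward recursion that mixes an average with a maximum, using a discount parameter $\beta$. Each value of $\beta$ gives a lower bound on the cap. For every law with $Q\ge P/2$, the best of these bounds is attained up to a universal constant, by a search that has law exactly $Q$ and never exceeds its cap (Theorem 3.3). A general floor $Q\ge\delta P$ costs a factor $\log(2/\delta)$.

When token probabilities are bounded below, the rollout formulas become familiar divergences (Corollary 3.4). A rollout can then buy a constant amount of KL divergence, whereas an entire pool of $N$ candidates buys at most $\log N$. This changes the balance between compute and labels. On such generators, $O(\log L)$ rollouts recover the accuracy available under an $L$-label audit constraint, up to the audit radius and any fixed tolerance (Theorem 5.2).

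## 2 RELATED WORK

Criterion (1) is a case of random-set selection (Artstein, 1983) and of Border's (1991) theorem on symmetric auctions. Block & Polyanskiy (2023) study approximate sampling from independent proposals, and Beirami et al. (2025) analyze the KL divergence of best-of-$N$. These results do not allow prefix reuse.

Our access model is the Markov chain with rewinding used by Azarmehr et al. (2026). They minimize the expected number of steps needed to hit a target state, show that an optimal search tree is a caterpillar, and exhibit exponential savings over independent sampling. We prescribe the entire output law and also treat hard caps. Rohatgi et al. (2025) and Zhu & Lu (2026) bound the cost of approximately sampling tilted laws with imperfect value functions. Our lower bounds hold for any verifier, while our constructions assume complete knowledge of the target.

The closest algorithmic idea is block verification in speculative decoding (Sun et al., 2025). It retains a draft prefix with probability equal to its likelihood ratio divided by the running maximum of that ratio. Our optimal search for expected rollouts uses a predictable version of this rule, since it cannot draw a correction token from a residual distribution. Predictable majorants are classical in martingale theory (Garsia, 1973), and the entropy bound on the expected maximum is due to Harremoës (2008). Logarithmic costs for reaching rare events are familiar from multilevel splitting (Guyader et al., 2011).

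Our lower bounds are discounted conservation laws in the style of Bertsimas & Niño-Mora (1996). The main new step converts a family of discounted solutions into one search with a hard cap. Its summation over scales is reminiscent of Yano's (1951) extrapolation. For evaluation, we use the audit profile of Anonymous (2027). Chatterjee & Diaconis (2018) explain the related role of $e^{\mathrm{KL}}$ in importance sampling.

## 3 SEARCH-INDUCED DISTRIBUTIONS

Fix a prompt. A *response* $z$ is a string of $H\ge1$ tokens from a finite alphabet, generated with conditional probabilities $P(a\mid s)$. We consider only prefixes $s$ with $P(s)>0$, and call $s$ *proper* if $|s|<H$. Let $S_0=\varnothing,S_1,\dots,S_H$ be the prefixes of a base response, and let $\mathbb E_s$ denote expectation given $S_{|s|}=s$. For a function $\phi$ on prefixes, write

$$\bar\phi(s)=\sum_aP(a\mid s)\phi(sa),\qquad \phi^+(s)=\max_{a:\,P(a\mid s)>0}\phi(sa).$$

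A target law $Q\ll P$ has *amplification* $w(s)=Q(s)/P(s)$, so $\bar w=w$ and $w(\varnothing)=1$. Norms of $w$ refer to $w(S_H)$. Logarithms are natural.

A *search* grows a tree of nodes, starting from a root that carries $\varnothing$. At each step it chooses an existing node carrying a proper prefix $s$ and makes a *draw*: a fresh token $a\sim P(\cdot\mid s)$ creates a new child carrying $sa$. Different nodes may carry the same prefix. The search stops almost surely and returns a response carried by one of its nodes. Its decisions may use the whole history, private randomness, and any prior knowledge.

A draw is a *restart* if its node already has a child. The number of *rollouts* is one plus the number of restarts, which is the number of leaves of the final tree. The number of *tokens* is the number of draws. Thus best-of-$N$ uses $N$ rollouts and $NH$ tokens.

Among searches with output law exactly $Q$, let $N_{\rm mean}(Q)$ and $T_{\rm mean}(Q)$ be the least expected numbers of rollouts and tokens. Let $N_{\rm cap}(Q)$ and $T_{\rm cap}(Q)$ be the least almost-sure bounds, which may be infinite. The four costs are minimized separately.

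**Theorem 3.1 (Exact laws reachable with an expected budget).** *For every generator and every $Q\ll P$,*

$$N_{\rm mean}(Q)=\mathbb E\max_{0\le t<H}w^+(S_t),\qquad T_{\rm mean}(Q)=\mathbb E\sum_{t=0}^{H-1}w^+(S_t). \tag{2}$$

*Both minima are attained.*

To supply its most amplified child, a prefix $s$ needs at least $P(s)w^+(s)$ draws on average. A token budget pays for this at every depth, and tokenwise rejection sampling is optimal. A rollout budget pays only when the requirement reaches a new maximum, because rollouts started earlier can continue through $s$.

Hard caps require a family of nonlinear versions of (2).

**Definition 3.2 (Search profiles).** For $0<\beta\le1$, set $\xi_\beta(z)=\zeta_\beta(z)=w(z)$ on responses. On proper prefixes, define

$$\begin{aligned}
\xi_\beta(s)&=\beta\,w(s)+(1-\beta)\,\mathbb E_s\max_{|s|\le t<H}\xi_\beta^+(S_t),\\
\zeta_\beta(s)&=\beta\,\bar\zeta_\beta(s)+(1-\beta)\,\zeta_\beta^+(s).
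\end{aligned} \tag{3}$$

The *rollout index* and *token index* are

$$N^\circ(w)=1+\sup_{0<\beta<1}\frac{\log\xi_\beta(\varnothing)}{\log(1/\beta)},\qquad
T^\circ(w)=H+\sup_{0<\beta<1}\frac{\log\zeta_\beta(\varnothing)}{\log(1/\beta)}. \tag{4}$$

By backward induction, both profiles dominate $w$, are convex in $w$, and equal one when $w\equiv1$. Each index therefore has convex sublevel sets and does not increase when $Q$ is mixed with $P$. The bounds $\xi_\beta(\varnothing)\le\beta+(1-\beta)\|w\|_\infty$ and $\zeta_\beta(\varnothing)\le\beta^H+(1-\beta^H)\|w\|_\infty$ show that the indices are finite.

**Theorem 3.3 (Laws reachable under a hard cap).** *For every generator and every $Q\ll P$,*

$$N_{\rm cap}(Q)\ge N^\circ(w),\qquad T_{\rm cap}(Q)\ge T^\circ(w). \tag{5}$$

*If $w\ge\delta>0$, then, with $C=10^4$,*

$$N_{\rm cap}(Q)\le C\log(2/\delta)\,N^\circ(w),\qquad T_{\rm cap}(Q)\le C\log(2/\delta)\,T^\circ(w). \tag{6}$$

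*In particular, for arbitrary $Q\ll P$ and $0<\varepsilon\le1$, the law $(1-\varepsilon)Q+\varepsilon P$ is exactly reachable with at most $C\log(2/\varepsilon)N^\circ(w)$ rollouts. It is also exactly reachable with at most $C\log(2/\varepsilon)T^\circ(w)$ tokens.*

The last assertions preserve a $1-\varepsilon$ fraction of the target probability of every response, however rare. Section 6 shows that the logarithm cannot be removed from (6).

To see why (5) holds, suppose each restart independently ended the run with probability $1-\beta$. A search capped at $N$ rollouts would still deliver at least $\beta^{N-1}Q(z)$ to every $z$. A conservation law shows that no search can deliver a uniform fraction larger than $1/\xi_\beta(\varnothing)$ (Appendix A).

The converse is harder because different responses need different discounts. We build a solution for each discount, add the solutions with geometrically decreasing weights, and cut off a component once its expected restart count along the current path becomes large. Every response then has a scale at which it is returned often enough within the cap. The gain at scale $j$ is exponential in $j$, which pays for guessing the scale in advance (Appendices B and C).

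To interpret the rollout formulas, let $D=\mathrm{KL}(Q\|P)$ and

$$\Lambda(w)=1+\sup_{q>1}\frac{\log\|w\|_q}{\log q}
=1+\sup_{q>1}\frac{(q-1)\,D_q(Q\|P)}{q\log q}, \tag{7}$$

where $D_q$ is Rényi divergence. Call the generator *$\kappa$-regular* if every nonzero $P(a\mid s)$ is at least $1/\kappa$.

**Corollary 3.4 (Divergences measure rollouts).** *For every generator, $N_{\rm mean}(Q)\ge1+D$ and $N_{\rm cap}(Q)\ge\Lambda(w)$. If $w^+\le\kappa w$ on proper prefixes, as holds for every target on a $\kappa$-regular generator, then*

$$N_{\rm mean}(Q)\le\kappa\{1+D+\log(2+2D)\}\le2\kappa(1+D). \tag{8}$$

*If the generator is $\kappa$-regular and $w\ge\delta>0$, then*

$$N_{\rm cap}(Q)\le8C\kappa\log(2/\delta)\,\Lambda(w). \tag{9}$$

When $w^+\le(1+o(1))w$ and $D\to\infty$, the optimal expected number of rollouts is $(1+o(1))D$. In this regime a KL budget is also a compute budget, at one rollout per nat.

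## 4 EVALUATION FROM REUSABLE LABELS

Now let $X$ range over a finite set of prompts, each with its own generator and amplification $w_X$. Let $\mu$ be the joint base law. Caps and regularity assumptions apply to every prompt, while expected budgets average over prompts.

Let $\eta\in[0,1]$ be the probability that a response is correct, so the search has accuracy $A_w=\int\eta w\,d\mu$. Assume $\mu$ and $w$ are known and fixed independently of $L$ i.i.d. base responses with binary labels. Let $R_L^*(w)$ be the minimax mean-squared error for estimating $A_w$, over all $\eta$. Theorem 4.2 of Anonymous (2027), whose proof allows atomic base laws, states that

$$c_0\,\omega_L(w)^2\le R_L^*(w)\le\tfrac14\omega_L(w)^2,\qquad
\omega_L(w)=\sup_{\substack{0\le h\le1\\ \|h\|_2^2\le1/L}}\int wh\,d\mu, \tag{10}$$

with $c_0=(1-1/\sqrt3)/32$. The quantity $\omega_L(w)$ is the *audit radius*. For pools, the worst-case risk is $\Theta(1\wedge N/L)$.

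**Corollary 4.1 (The audit cost of search).**

1. *For every generator, every search capped at $N$ rollouts, and $1<q\le2$,*
$$R_L^*(w)\le\tfrac14\,q^{2(N-1)}L^{-2(1-1/q)}. \tag{11}$$
*For fixed $a>1$, the risk therefore tends to zero uniformly as $N\to\infty$ with $L\ge e^{aN}$.*
2. *For $0<a<1$ and every $N$, some generator admits a search capped at $N$ rollouts with $R_L^*(w)\ge c_0(1-a)^2/4$ for all $L\le e^{aN}$.*
3. *Every $\kappa$-regular generator whose responses have conditional probability at most $1/(2L)$ admits a search capped at $1+4\kappa\log(2eL)$ rollouts with $R_L^*(w)\ge c_0/4$.*

The first two parts place the worst-case label threshold at $\log L\sim N$. The third shows that an exponential cost is possible on every regular generator with sufficiently small atoms.

## 5 THE ACCURACY–AUDIT FRONTIER FOR SEARCH

We can now replace optimization over adaptive procedures by optimization over densities.

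**Definition 5.1 (Search frontiers).** Fix $\eta$, $L$, and $r\ge L^{-1/2}$. For $N\ge1$, let $\mathcal F_N^{\rm mean}$ and $\mathcal F_N^{\rm cap}$ be the suprema of accuracy over searches with $\omega_L(w)\le r$ that use at most $N$ rollouts in expectation and almost surely, respectively. Let $\mathcal F_\infty$ omit the compute constraint. Define the convex program

$$\mathcal F_N^\circ=\max\{A_w:\ N^\circ(w_x)\le N\text{ for all }x,\ \ \omega_L(w)\le r\}. \tag{12}$$

Densities are normalized within each prompt, and $A_1$ denotes base accuracy.

**Theorem 5.2 (Optimal search at a fixed audit radius).** *For every generator,*

$$\mathcal F_N^{\rm mean}=\max\Big\{A_w:\ \mathbb E\max_{t<H}w_X^+(S_t)\le N,\ \ \omega_L(w)\le r\Big\}. \tag{13}$$

*For $0<\varepsilon\le1$ and $N'=CN\log(2/\varepsilon)$,*

$$\mathcal F_N^{\rm cap}\le\mathcal F_N^\circ,\qquad
\mathcal F_{N'}^{\rm cap}-A_1\ge(1-\varepsilon)(\mathcal F_N^\circ-A_1). \tag{14}$$

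*The same statements hold for token budgets of at least $H$, using the sum in (2) and the index $T^\circ$.*

*If the generator is $\kappa$-regular and the rollout cap satisfies $N\ge8C\kappa\log(2/\varepsilon)\log(eL)$, then*

$$\mathcal F_N^{\rm cap}\ge\mathcal F_\infty-r-\varepsilon. \tag{15}$$

Guarantee (14) is multiplicative in the gain over the base model. It remains informative when every affordable search has a very small success probability.

Pools have no analogue of (15). Take one prompt and let correctness be the indicator of an event of probability $1/(Lr^2)$. Conditioning on that event has accuracy one and audit radius at most $r$, by Cauchy–Schwarz. An $N$-candidate pool has accuracy at most $N/(Lr^2)$.

## 6 EXAMPLES

### 6.1 One-token responses

For $H=1$, both profiles equal $\beta+(1-\beta)\|w\|_\infty$ at the root, so $N^\circ=T^\circ=\|w\|_\infty$. Now take a fair bit with amplifications $\delta$ and $2-\delta$. Any search capped at $N$ draws returns the first value with probability at least $2^{-N}$. Hence $N_{\rm cap}\ge\log_2(2/\delta)$, although $N^\circ\le2$. The dependence on $\delta$ in (6) is therefore necessary.

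### 6.2 A small tilt of every token

Let $P$ be uniform on $\{-1,1\}^H$, and put

$$v(z)=\prod_{t=1}^H\big(1+z_t/\sqrt H\big),\qquad w=\tfrac12(1+v).$$

As $H\to\infty$, exact sampling has the following costs.

| Resource | Least budget |
|---|---|
| Independent candidates | $e^{\Omega(\sqrt H)}$ |
| Rollouts, hard cap | $\Theta(\sqrt H/\log H)$ |
| Rollouts, in expectation | less than $7$ |

The first row follows from $N\ge\|w\|_\infty$. The third follows from (8), with $\kappa=2$ and $D\le\log\|v\|_2^2\le1$.

For the second row, note that $\|v\|_q/2\le\|w\|_q\le\|v\|_q$. Monotonicity of Rényi divergence gives $\log\|v\|_q\le\log q$ for $q\le2$. For larger $q$,

$$\log\|v\|_q\le\frac Hq\log\cosh\frac q{\sqrt H}\le\min\{q/2,\sqrt H\}.$$

At $q=\lfloor\sqrt H\rfloor$, the binomial theorem gives

$$\log\|v\|_q\ge\frac Hq\log\Big(1+\frac{q(q-1)}{2H}\Big)=\Omega(\sqrt H).$$

Thus $\Lambda(w)=\Theta(\sqrt H/\log H)$, and Corollary 3.4 applies with $\delta=1/2$. The ratio of hard to expected cost is unbounded even when $Q\ge P/2$.

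## 7 DISCUSSION

For searches that resume a fixed generator from previously generated prefixes, (2) and (4) take the role that (1) has for pools. The expected-budget description is exact. The hard-cap description loses a universal constant, which we have not optimized, and a logarithmic factor for laws that strongly suppress some responses. We do not obtain a constant-factor description for those laws.

The constructions evaluate recursions on the full prefix tree. They establish what the generator can supply, and do not give efficient algorithms for large language models. Procedures that insert their own tokens, or change the generator by conditioning on earlier attempts, are outside the model.

## REFERENCES

Anonymous. The price of test-time selection: An accuracy–evaluation frontier. Submission to *ICLR*, 2027.

Z. Artstein. Distributions of random sets and random selections. *Israel Journal of Mathematics*, 46(4), 1983.

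A. Azarmehr, S. Behnezhad, and A. Ghafari. Caterpillar of thoughts: The optimal test-time algorithm for large language models. arXiv:2603.22784, 2026.

A. Beirami, A. Agarwal, J. Berant, A. D'Amour, J. Eisenstein, C. Nagpal, and A. T. Suresh. Theoretical guarantees on the best-of-n alignment policy. In *ICML*, 2025.

D. Bertsimas and J. Niño-Mora. Conservation laws, extended polymatroids and multiarmed bandit problems; a polyhedral approach to indexable systems. *Mathematics of Operations Research*, 21(2), 1996.

A. Block and Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. In *COLT*, 2023.

K. C. Border. Implementation of reduced form auctions: A geometric approach. *Econometrica*, 59(4), 1991.

S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 28(2), 2018.

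A. M. Garsia. *Martingale Inequalities: Seminar Notes on Recent Progress*. Benjamin, 1973.

A. Guyader, N. Hengartner, and E. Matzner-Løber. Simulation and estimation of extreme quantiles and extreme probabilities. *Applied Mathematics and Optimization*, 64, 2011.

P. Harremoës. Some new maximal inequalities. *Statistics & Probability Letters*, 78, 2008.

D. Rohatgi et al. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149, 2025.

Z. Sun, U. Mendlovic, Y. Leviathan, A. Aharoni, J. H. Ro, A. Beirami, and A. T. Suresh. Block verification accelerates speculative decoding. In *ICLR*, 2025.

S. Yano. Notes on Fourier analysis (XXIX): An extrapolation theorem. *Journal of the Mathematical Society of Japan*, 3, 1951.

Y. Zhu and Y. Lu. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381, 2026.

## A PROOF OF THE LOWER BOUNDS

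Throughout the appendices, $\lambda=1/\beta-1$. Thus $\beta\lambda=1-\beta$ and

$$\lambda\sum_{i=k+1}^{\ell}\beta^i=\beta^k-\beta^\ell. \tag{16}$$

Fix a search. Give each draw a weight in $(0,1]$ that is determined before its token is revealed, with weights nonincreasing in time. A node inherits the weight of the draw that created it, and the root has weight one. Define $I,m,\nu$ as follows:

- $P(s)I(s)$ is the expected total weight of nodes carrying $s$.
- $P(s)m(s)$ is the expected total weight of draws at those nodes.
- $P(s)\nu(s)$ is the expected total weight of restarts at those nodes.

Since tokens are fresh, $I(sa)=m(s)$. Also $I(\varnothing)=1$. The first draw at a node weighs no more than the node, so $m\le I+\nu$. Along every response extending $s$, iteration gives

$$\max_{|s|\le t<H}m(S_t)\le I(s)+\sum_{t=|s|}^{H-1}\nu(S_t). \tag{17}$$

**Expected budgets.** Use unit weights. Returning a response that extends $sa$ requires a node carrying $sa$, so $w^+\le m$. The expected numbers of tokens and rollouts are $\mathbb E\sum_tm(S_t)$ and $1+\mathbb E\sum_t\nu(S_t)$. Together with (17), this proves the lower bounds in (2).

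**Rollout caps.** Suppose the total number $K$ of restarts is at most $N-1$. Give a draw weight $\beta^k$, where $k$ counts restarts up to and including that draw.

Consider a node of weight $\beta^k$. The restarts in its subtree, including those at the node itself, have distinct indices in $\{k+1,\dots,K\}$. By (16),

$$\beta^K\mathbf 1\{\text{the output is in this subtree}\}+\lambda\,(\text{restart weight in this subtree})\le\beta^k. \tag{18}$$

Nodes carrying the same prefix $s$ have disjoint subtrees. Sum (18) over them and take expectations. With $\gamma=\beta^{N-1}$ and $V(s)=\mathbb E_s\sum_{t=|s|}^{H-1}\nu(S_t)$, we get

$$\gamma w(s)+\lambda V(s)\le I(s). \tag{19}$$

We claim that $\gamma\xi_\beta\le I$. On responses, this is (19). If it holds strictly below $s$, then $\gamma\xi_\beta^+\le m$ at $s$ and at its proper descendants. Equations (3), (17), and (19) give

$$\gamma\xi_\beta(s)\le\beta\{I(s)-\lambda V(s)\}+(1-\beta)\{I(s)+V(s)\}=I(s).$$

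At the root, $\xi_\beta(\varnothing)\le\beta^{-(N-1)}$ for every $\beta$. Hence $N^\circ(w)\le N$.

**Token caps.** Suppose there are at most $T$ draws, and give the $i$th draw weight $\beta^i$. The argument for (18), applied to all draws, gives

$$u(s):=\beta^Tw(s)+\lambda\,\mathbb E_s\sum_{t=|s|}^{H-1}m(S_t)\le I(s).$$

Thus $u^+\le m$, and

$$u=\bar u+\lambda m\ge\beta^{-1}\{\beta\bar u+(1-\beta)u^+\}.$$

Backward induction yields $u(s)\ge\beta^{T-H+|s|}\zeta_\beta(s)$. Since $u(\varnothing)\le1$, we obtain $T^\circ(w)\le T$. This proves (5). □

## B FROM FLOWS TO EXECUTABLE SEARCHES

### B.1 Flows and their closure properties

**Definition B.1.** For $0<\beta\le1$, a *$\beta$-flow* consists of a number $I(\varnothing)>0$, a function $u\ge0$ on all prefixes, and functions $g,m\ge0$ on proper prefixes. Put

$$I(sa)=m(s),\qquad \rho=m-\bar u-(g-u).$$

We require $u\le I$ on responses and, on proper prefixes,

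$$u\le g\le I,\qquad \rho\ge0,\qquad u\ge\bar u+(1-\beta)\rho. \tag{20}$$

The flow is *myopic* if $g=u$ on proper prefixes.

Informally, $I$ is the supply of a prefix, $g$ is the part not rejected immediately, and $u$ is the part never rejected. The quantities $m$ and $\rho$ measure draws and attempted restarts.

The following operations preserve (20), and they preserve myopic flows.

1. *Addition.* Positive linear combinations of $\beta$-flows are $\beta$-flows.
2. *Changing the discount.* A $\beta$-flow is a $\beta'$-flow whenever $\beta\le\beta'\le1$.
3. *Cutting.* At a proper prefix $s$, keep $u(s)$, set $g(s)=u(s)$ and $m(s)=0$, and set all values strictly below $s$ to zero. Then $\rho=m=\bar u=0$ at and below $s$. These three quantities are unchanged elsewhere.

**Lemma B.2 (Profiles give flows).** *For $0<\beta\le1$, there is a $\beta$-flow with $I(\varnothing)=\xi_\beta(\varnothing)$ and $u=w$ on responses, satisfying*

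$$m=\max\{I,\xi_\beta^+\},\qquad u-\bar u=\lambda(m-I),\qquad \rho=(1+\lambda)(m-I). \tag{21}$$

*There is also a myopic $\beta$-flow with $I(\varnothing)=\zeta_\beta(\varnothing)$, $u=w$ on responses, and $\rho=\zeta_\beta^+-\bar\zeta_\beta$.*

*Proof.* For the second flow, take $u=g=\zeta_\beta$ and $m=\zeta_\beta^+$. Then (20) follows from (3).

For the first, abbreviate $\xi=\xi_\beta$. Put $\Xi_s=\max_{|s|\le t<H}\xi^+(S_t)$, with $\Xi_s=0$ on responses. For $x\ge0$, define

$$U_s(x)=w(s)+\lambda\,\mathbb E_s(\Xi_s-x)_+.$$

This function is nonincreasing. For proper $s$ and $x'=\max\{x,\xi^+(s)\}$,

$$U_s(x)=\lambda(x'-x)+\sum_aP(a\mid s)\,U_{sa}(x'). \tag{22}$$

We show by backward induction that $U_s(\xi(s))=\xi(s)$. This is immediate on responses. At a proper prefix, (22), monotonicity, and the induction hypothesis give

$$w(s)+\lambda\{\mathbb E_s\Xi_s-\xi^+(s)\}=U_s(\xi^+(s))\le\bar\xi(s)\le\xi^+(s).$$

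By (3), $(1+\lambda)\xi(s)=w(s)+\lambda\mathbb E_s\Xi_s$. Therefore $\xi(s)\le\xi^+(s)\le\Xi_s$. The positive part in $U_s(\xi(s))$ can be dropped, which proves the claim.

Starting from $I(\varnothing)=\xi(\varnothing)$, define $m=\max\{I,\xi^+\}$ recursively down the tree. Then $I\ge\xi$ everywhere. Set $g=I$ and $u(s)=U_s(I(s))$, so that $u\le\xi\le I$. Equation (22) gives $u-\bar u=\lambda(m-I)$. This implies (21) and $(1-\beta)\rho=u-\bar u$, so (20) holds. □

### B.2 Executing a flow

Fix a $\beta$-flow. If $\beta=1$, assume that $\bar u>0$ wherever $\rho>0$. At each proper prefix, define

$$d=u-\bar u-(1-\beta)\rho,\qquad f=g-d=m-\beta\rho.$$

Both are nonnegative by (20). In particular, $m=0$ forces $f=\rho=0$. Where $m>0$, put

$$b=\bar u/m\in[0,1],\qquad y=\beta(1-b),\qquad c=\frac{\rho(1-y)}{f(1-b)},$$

with $c=0$ if $\rho=0$. Since $g\ge u$, we have

$$\rho\le m(1-b),\qquad f\ge m(1-y). \tag{23}$$

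If $\rho>0$, then $b<1$ and $y<1$, so $c$ is well defined and lies in $[0,1]$.

The following recursive routine either *fails*, returning control to its caller, or ends the entire run by *aborting* or *outputting* a response. It could also run forever, which we exclude or prevent in each application.

**Try$(v)$**, for a node $v$ carrying $s$:

1. If $s$ is a response, output it with probability $u(s)/I(s)$, and otherwise fail.
2. If $s$ is proper, fail with probability $1-g/I$ and abort with probability $d/I$. With the remaining probability $f/I$, draw a child and call Try on it.
3. If that call fails, fail with probability $1-c$. Otherwise *commit* to $v$: keep drawing new children of $v$ and calling Try on them for as long as those calls fail.

A run starts at the root. Calls occur only where $I>0$.

**Lemma B.3 (Output and restart law).** *Let $z$ be a response with $u(z)>0$ and prefixes $s_0,\dots,s_H$. There are independent nonnegative integer variables $K_0,\dots,K_{H-1}$ such that, writing $K=\sum_tK_t$,*

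$$\mathbb P(\text{output }z\text{ after exactly }k\text{ restarts})=\frac{P(z)u(z)}{I(\varnothing)}\,\beta^{-k}\,\mathbb P(K=k). \tag{24}$$

*Their means are $\mathbb EK_t=\tau(s_t)$, where*

$$\tau=\frac{\rho}{\lambda m+\bar u}, \tag{25}$$

*with $\tau=0$ if $\rho=0$. For $\beta<1$,*

$$\tau(s_t)\le1/\lambda,\qquad \operatorname{Var}K_t\le(1+2/\lambda)\,\tau(s_t). \tag{26}$$

*For a myopic flow, at most $H$ draws of a run are not restarts.*

*Proof.* We first show that a call at $s$ fails with probability $1-u(s)/I(s)$. This holds on responses. If it holds for the children of $s$, a fresh child's call fails with probability $1-b$. Moreover,

$$f(1-b)(1-c)=(m-\beta\rho)(1-b)-\rho(1-y)=m-\bar u-\rho=g-u. \tag{27}$$

The failure probability at $s$ is therefore $1-g/I+(g-u)/I$, as claimed. If $m=0$, there is no draw and $g=u$, so the same formula holds.

A committed call never fails, and a call can fail only if its subcalls failed. Consequently, a failing call makes no restarts anywhere in its subtree. All restarts in a run that outputs $z$ occur at ancestors of the output node.

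Since $u\ge\bar u$ and $m\ge u^+$, both $u$ and $m$ are positive along $z$. Use a subscript $t$ for values at $s_t$. The probability of outputting $z$ with $k_t$ restarts at depth $t$, for each $t$, is

$$P(z)\,\frac{u(z)}{I(z)}\prod_{t<H}\frac{f_t}{I_t}\,\phi_t(k_t),\qquad
\phi_t(0)=1,\quad\phi_t(k)=c_t(1-b_t)^k\ \ (k\ge1).$$

Using $I_{t+1}=m_t$, this equals

$$\frac{P(z)u(z)}{I(\varnothing)}\prod_{t<H}\beta^{-k_t}\pi_t(k_t),$$

where

$$\pi_t(0)=1-\frac{\beta\rho_t}{m_t},\qquad
\pi_t(k)=\frac{\beta\rho_t}{m_t}(1-y_t)\,y_t^{k-1}\quad(k\ge1).$$

Each $\pi_t$ is a probability distribution. Taking $K_t\sim\pi_t$ proves (24).

If $\rho_t=0$, then $K_t=0$. Otherwise,

$$\mathbb EK_t=\frac{\beta\rho_t}{m_t(1-y_t)}=\tau(s_t),\qquad
\mathbb EK_t^2=\frac{1+y_t}{1-y_t}\,\tau(s_t).$$

By (23), $\beta\rho_t/m_t\le y_t\le\beta$, which gives (26).

Finally, for a myopic flow, (27) shows that a call which makes a draw almost surely does not fail. The nodes that make draws therefore lie on one path, and there are at most $H$ of them. □

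### B.3 Completion of Theorem 3.1

At $\beta=1$, both flows of Lemma B.2 have $u=w$ and $I(\varnothing)=1$. In each, $\rho(s)>0$ implies $w^+(s)>0$, and hence $\bar u(s)>0$. By (24), the routine outputs each $z$ with probability at least $Q(z)$. These probabilities sum to one, so the routine is a search with law $Q$. Its expected number of restarts is

$$\sum_{s\text{ proper}}Q(s)\tau(s)=\sum_{s\text{ proper}}P(s)\rho(s).$$

For the first flow, $\rho=m-I$ telescopes along each response, giving $\mathbb E\max_tw^+(S_t)-1$. For the myopic flow, $\rho=w^+-w$, and the number of tokens is $H$ plus the number of restarts. Its expectation is $\mathbb E\sum_tw^+(S_t)$. These match the lower bounds of Appendix A. □

## C PROOF OF THE HARD-CAP THEOREM

**Proposition C.1 (From discounts to a cap).** *Let $n\ge1$ be real, let $w\ge\delta>0$, and put $\beta_j=e^{-j/n}$. If*

$$\xi_{\beta_j}(\varnothing)\le e^j\qquad\text{for all integers }j\ge1, \tag{28}$$

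*then $N_{\rm cap}(Q)\le Cn\log(2/\delta)$. If (28) holds for $\zeta$ and $n\ge H$, then $T_{\rm cap}(Q)\le Cn\log(2/\delta)$.*

Taking $n=N^\circ(w)$ or $n=T^\circ(w)$ proves (6). The final assertions of Theorem 3.3 follow because mixing with $P$ does not increase either index.

*Proof.* We treat both budgets together, using myopic flows in the token case. Put $\lambda_j=e^{j/n}-1$. Then

$$\lambda_j\ge\frac1n,\qquad
\frac{\lambda_{j+1}}{\lambda_j}=e^{1/n}+\frac{\lambda_1}{\lambda_j}\le e+1<4. \tag{29}$$

**Step 1: add the scales.** Choose an integer $J\ge1$ with $e^J\ge\|w\|_\infty$. For $j<J$, let $\Phi_j$ be the $\beta_j$-flow from Lemma B.2. Let $\Phi_J$ be the constant flow $I=u=g=m=\|w\|_\infty$, which is myopic and has $\rho\equiv0$. Every $\Phi_j$ has $I(\varnothing)\le e^j$ and $u\ge w$ on responses.

The sum

$$G_j=\sum_{i=j}^Je^{-2i}\Phi_i$$

is a $\beta_j$-flow satisfying

$$I(\varnothing)\le2e^{-j},\qquad u(z)\ge e^{-2j}w(z). \tag{30}$$

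Let $\tau_j$ be the function (25) for $G_j$ at discount $\beta_j$. For a prefix $s$, let $M_j(s)$ be the sum of $\tau_j$ over the strict ancestors of $s$. Note that $M_J\equiv0$.

**Step 2: cut the leading component.** For $j<J$, cut $\Phi_j$ at every minimal proper prefix with $M_j(s)>24n$. Call the result $\Phi_j'$, and put

$$G_j'=e^{-2j}\Phi_j'+G_{j+1}.$$

This is a $\beta_j$-flow with

$$I(\varnothing)\le2e^{-j},\qquad u(z)\ge e^{-2j-2}w(z). \tag{31}$$

Let $\tau_j'$ be its function (25) at discount $\beta_j$. Before a cut, the values $\rho,m,\bar u$ are those of $G_j$, so $\tau_j'=\tau_j$. At and below a cut, they are those of $G_{j+1}$, so (29) gives $\tau_j'\le4\tau_{j+1}$.

**Step 3: define a capped attempt.** With probability $1/2$, execute $G_1$ at discount $\beta_1$. For each $1\le j<J$, with probability $2^{-j-1}$, execute $G_j'$ at discount $\beta_j$. With the remaining probability, do nothing. Abort whenever the next restart would bring the attempt's count above $182n$.

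Let $Q'(z)$ be the probability that the attempt outputs $z$. We claim that

$$Q'(z)\ge Q(z)/22\qquad\text{for every response }z. \tag{32}$$

*Case 1: $M_1(z)\le24n$.* For $G_1$, the variable $K$ of Lemma B.3 has mean at most $24n$. Markov's inequality gives $\mathbb P(K\le48n)\ge1/2$. By (24), (30), and $\beta_1^{-k}\ge1$,

$$Q'(z)\ge\frac12\cdot\frac{Q(z)}{2e}\cdot\frac12\ge\frac{Q(z)}{22}.$$

*Case 2: $M_1(z)>24n$.* Since $M_J(z)=0$, there is a $j<J$ with

$$M_j(z)>24n\ge M_{j+1}(z).$$

Apply Lemma B.3 to $G_j'$, and write $M=\mathbb EK$. Consider the partial sums of $\tau_j$ along $z$. Their increments are at most $n$ by (26) and (29), so the first partial sum above $24n$ is at most $25n$. The function $\tau_j'$ agrees with $\tau_j$ on the terms of that partial sum. Its remaining terms along $z$ total at most $4M_{j+1}(z)\le96n$. Consequently,

$$24n<M\le121n,\qquad \operatorname{Var}K\le3nM.$$

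Chebyshev's inequality gives $\mathbb P(|K-M|>M/2)\le12n/M<1/2$. With probability at least $1/2$, therefore, $12n\le K\le182n$. On this event $\beta_j^{-K}\ge e^{12j}$. Equations (24) and (31) yield

$$Q'(z)\ge2^{-j-1}\cdot\frac{e^{-j-2}Q(z)}2\cdot\frac{e^{12j}}2\ge Q(z).$$

This proves (32).

**Step 4: make the law exact.** Put $\varepsilon=\delta/2\le1/2$ and

$$Q_1=\frac{Q-\varepsilon P}{1-\varepsilon}.$$

This is a probability law with $Q_1\le2Q$. When an attempt outputs $z$, accept it with probability $Q_1(z)/(44Q'(z))$, which is at most one by (32). An attempt is then accepted with probability exactly $1/44$, and its accepted output has law $Q_1$.

Let $k=\lceil44\log(1/\varepsilon)\rceil$ and $\varepsilon'=(43/44)^k\le\varepsilon$. With probability $(1-\varepsilon)/(1-\varepsilon')$, run up to $k$ independent attempts and return the first accepted output. If the attempts are skipped or none is accepted, generate and return one fresh base response. The output law is

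$$(1-\varepsilon)Q_1+\varepsilon P=Q.$$

Each attempt adds at most $182n+1$ rollouts, counting its first draw at the root. In the myopic case it uses at most $182n+H$ tokens, by Lemma B.3. Including the final response, the relevant cost is at most $184kn$, where we use $n\ge H$ for tokens. Since $k\le46\log(2/\delta)$, this is at most $10^4n\log(2/\delta)$. □

## D PROOF OF THE DIVERGENCE BOUNDS

**Lemma D.1.** *Let $0<\beta<1$. For every generator, $\|w\|_{1+\lambda}\le\xi_\beta(\varnothing)$. For a $\kappa$-regular generator, $\xi_\beta(\varnothing)\le2\|w\|_{1+2\kappa\lambda}$.*

*Proof.* Use the flow (21). At a proper prefix, put $x=m/I-1\ge0$. Since $u\le I$,

$$\bar u=u-\lambda xI\le ue^{-\lambda x},\qquad m^\lambda\le I^\lambda e^{\lambda x}.$$

Thus $I(S_t)^\lambda u(S_t)$ is a supermartingale. Its initial value is at most $\xi_\beta(\varnothing)^{1+\lambda}$, and its terminal value is at least $w(S_H)^{1+\lambda}$. This proves the first inequality.

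For the second, let $q=1+2\kappa\lambda$ and $v(s)=(\mathbb E_s\,w(S_H)^q)^{1/q}$. Then $w\le v$, the process $v(S_t)^q$ is a nonnegative martingale, and regularity gives $(v^+)^q\le\kappa v^q$. If $v(s)>0$, Doob's maximal inequality implies

$$\mathbb E_s\max_{|s|\le t<H}v^+(S_t)\le v(s)+\int_{v(s)}^\infty\frac{\kappa v(s)^q}{x^q}\,dx=v(s)\Big(1+\frac1{2\lambda}\Big).$$

The resulting bound is trivial if $v(s)=0$. We now show $\xi_\beta\le2v$ by backward induction. It holds on responses, and (3) gives

$$\xi_\beta(s)\le\beta v(s)+2(1-\beta)\Big(1+\frac1{2\lambda}\Big)v(s)=2v(s).\qquad\square$$

*Proof of Corollary 3.4.* Since $1+\lambda=1/\beta$, Lemma D.1 and (5) give $\Lambda(w)\le N^\circ(w)\le N_{\rm cap}(Q)$.

As $\beta\to1$, we have $\xi_\beta\to w$ on the finite tree. Equations (2) and (3) then give

$$\xi_\beta(\varnothing)=1+(1-\beta)\{N_{\rm mean}(Q)-1\}+o(1-\beta).$$

Also $\|w\|_{1/\beta}=1+(1-\beta)D+o(1-\beta)$. Lemma D.1 therefore implies $N_{\rm mean}(Q)\ge1+D$.

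For (8), let $W=\max_{0\le t\le H}w(S_t)\ge1$, so $N_{\rm mean}(Q)\le\kappa\,\mathbb EW$. Doob's inequality gives $xP(W>x)\le Q(W>x)$. Integration and Jensen's inequality recover the bound of Harremoës (2008):

$$\mathbb EW-1\le\mathbb E_Q\log W=D+\mathbb E_Q\log(W/w)\le D+\log\mathbb EW.$$

Since $\log x\le x/2$, this implies $\mathbb EW\le2+2D$. Substituting back proves (8).

For (9), take $n=8\kappa\Lambda(w)$. Lemma D.1 and Bernoulli's inequality give, for every $j\ge1$,

$$\xi_{\beta_j}(\varnothing)\le2(1+2\kappa\lambda_j)^{\Lambda(w)}\le2(1+\lambda_j)^{2\kappa\Lambda(w)}=2e^{j/4}\le e^j.$$

Proposition C.1 applies. □

## E PROOFS FOR EVALUATION AND THE FRONTIER

*Proof of Corollary 4.1.* **Part 1.** Corollary 3.4 gives $\|w_x\|_q\le q^{N-1}$ for each prompt, and hence under $\mu$. The conjugate exponent $q'$ is at least two, so every $h$ in (10) satisfies $\int h^{q'}d\mu\le1/L$. Hölder's inequality and (10) prove (11). For $L\ge e^{aN}$, take $q=\min\{a,2\}$. The bound is then at most $\frac14\exp\{-2N(q-1-\log q)\}$, which tends to zero.

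**Part 2.** We use a version of the chain example of Azarmehr et al. (2026). Each token is independently good with probability $e^{-aN/H}$. The search redraws bad tokens while any of its $N-1$ restarts remain, and afterwards accepts every token.

Without the cap, the expected number of redraws is $H(e^{aN/H}-1)$. This is at most $(1+a)N/2$ for large $H$. By Markov's inequality, the capped search returns the all-good response with probability at least $(1-a)/2$. That response has base probability $e^{-aN}\le1/L$, so its indicator is admissible in (10).

**Part 3.** For each prompt, add responses one at a time to obtain a set of probability between $1/(2L)$ and $1/L$. By (8), the base law conditioned on this set can be sampled with at most $n=2\kappa\log(2eL)$ expected rollouts. If that search would exceed $2n$ rollouts, stop it and return one fresh base response. The output lies in the set with probability at least $1/2$. The indicator of these sets is admissible in (10), so $\omega_L(w)\ge1/2$. □

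*Proof of Theorem 5.2.* Equation (13) is Theorem 3.1 applied to each prompt. The feasible sets in (12) and (13) are compact and convex. They contain $w\equiv1$, because $\omega_L(1)=L^{-1/2}\le r$.

The first inequality in (14) follows from (5). For the second, let $w$ maximize (12). The density $(1-\varepsilon)w+\varepsilon$ has audit radius at most $r$ by convexity, and Theorem 3.3 realizes it with cap $N'$. Its gain over $A_1$ is $(1-\varepsilon)(\mathcal F_N^\circ-A_1)$. The arguments for tokens are identical.

For (15), let $w$ be any density with $\omega_L(w)\le r$. The indicator of $\{w>L\}$ is admissible in (10), so

$$\int(w-L)_+\,d\mu\le r. \tag{33}$$

For each prompt, continuity gives $t_x\ge0$ such that $w_x'=\min\{w_x+t_x,L\}$ has mean one. By (33), $A_{w'}\ge A_w-r$.

At every response, either $w\le w'\le L$ or $w'=L<w$. If $\phi$ is convex with subgradient $\sigma$ at $L$, both cases give

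$$\phi(w')-\phi(w)\le\sigma(w'-w).$$

Hence $\int\phi(w')\,d\mu\le\int\phi(w)\,d\mu$. Lagrange duality in (10), as in equation (34) of Anonymous (2027), gives

$$\omega_L(w)=\inf_{\alpha\ge0}\Big\{\frac\alpha L+\int\max_{0\le h\le1}(wh-\alpha h^2)\,d\mu\Big\}.$$

Each integrand is convex in $w$, so $\omega_L(w')\le r$.

Finally, let $w''=(1-\varepsilon)w'+\varepsilon$. It satisfies $\varepsilon\le w''\le L$, has audit radius at most $r$, and has accuracy at least $A_w-r-\varepsilon$. For each prompt,

$$\log\|w_x''\|_q\le(1-1/q)\log L\le\log q\,\log L,$$

so $\Lambda(w_x'')\le\log(eL)$. Equation (9) realizes $w''$ within the stated cap. Taking the supremum over $w$ proves (15). □
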